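# LEARNABILITY OF TRANSLATIONS BY TYPED EFSS: A SHORT PROOF AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

DS-typed regular TEFSs are logic programs that translate Dyck strings, and they model transformations of XML documents. The main theorem of Sugimoto (2009) states that the translations defined by at most $k$ clauses, each with at most $m$ body atoms, are learnable from positive examples. We show that this statement is false for all $k\ge 3$ and $m\ge 2$. We then prove it for all $k$ and $m$ under a computable bound on intermediate strings. The proof consists of one pigeonhole argument and an explicit learner, and it invokes no general learnability theorem. The bound holds automatically if $m\le 1$, if $k\le 1$, if there are no local variables, or if there is no recursion. In the remaining case $k=2$, we obtain learnability in the weaker, behaviourally correct sense.

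*Key Words and Phrases:* Elementary formal systems, Dyck strings, Local variables, Positive examples, Identification in the limit.

## 1. Introduction

The tags of an XML document form a well-nested string of brackets, so a transformation of documents can be treated as a binary relation on Dyck strings. This paper asks when such a relation can be identified from the input-output pairs that belong to it.

Shinohara (1991, 1994) showed that bounding the number of clauses makes rich classes of *elementary formal systems* (*EFSs*) learnable from positive examples in the sense of Gold (1967). His method passes from a condition called bounded finite thickness to the finite elasticity of Wright (1989), and from there to the criterion of Angluin (1980). Local variables are an obstacle to it, because their values need not be visible in the examples. Arimura & Shinohara (1994), Rao (2000), and Martin & Sharma (1999) gave conditions that keep these values under control.

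Sugimoto (2009) introduced the *DS-typed regular TEFSs* (*DS-RTEFSs*), which admit local variables. Let $TE_k^m$ be the class of translations they define with at most $k$ clauses and at most $m$ atoms in each body. The main result of that paper, Theorem 7.2, asserts that every $TE_k^m$ is learnable from positive examples.

**That theorem cannot be proved at full strength, because it is false.** We give a counterexample with three clauses, one predicate symbol and one local variable (Theorem 4.6). The published proof bounds the heads of the necessary clauses by the length of the examples, but a short example may need a long clause that acts on a long intermediate string.

We prove the following in its place.

- The theorem holds for all $k$ and $m$ if intermediate strings obey a fixed computable bound (Theorem 4.2). In particular, it holds as stated if $m\le1$ or $k\le1$.
- The abstract of Sugimoto (2009) speaks of bounding the length of each clause. If length is taken to count symbols instead of body atoms, that statement is true without further assumptions (Proposition 4.4).
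- For behaviourally correct learning, $TE_k^m$ is learnable exactly when $m\le1$ or $k\le2$ (Corollary 4.7). For learning in Gold's sense, we leave only the case $k=2$, $m\ge2$ undecided.

Theorem 4.2 is a result of Shinohara's type, and the idea of exploiting the bound on the number of clauses is his. Our contribution there is the direct proof, which replaces the whole chain of results described above. The finite set it uses is a characteristic sample in the sense of Angluin (1982); Kobayashi (1996) showed that such sets suffice for learning indexed families. Its construction in stages is akin to the search trees of Jain & Sharma (1997).

## 2. Preliminaries

This section recalls the programs of Sugimoto (2009, Definition 6.1) and fixes the learning criteria.

### 2.1. DS-typed regular TEFSs

Fix a finite nonempty set $I$, and let $\Sigma$ consist of the brackets $[_a$ and $]_a$ for $a\in I$. Let $DS^+$ be the set of nonempty well-nested strings over $\Sigma$. Let $DS^1$ be the set of *primes*, the strings $[_a u]_a$ with $u$ empty or in $DS^+$. Each member of $DS^+$ is a product of primes in exactly one way, and there are infinitely many primes.

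Each variable has type $DS^1$ or $DS^+$. In concrete programs, a superscript $+$ marks the variables of type $DS^+$. A *DS-RTEFS*, or *program* for short, is a finite set of clauses

$$p_0(s_0,t_0)\leftarrow p_1(s_1,t_1),\dots,p_h(s_h,t_h)\qquad(h\ge0)$$

of the following kind. Each of $s_0$ and $t_0$ is a nonempty term $x_1\cdots x_l$ or $[_a x_1\cdots x_l]_a$ without a repeated variable. The body terms are variables. With $var(s)$ denoting the set of variables in $s$,

- (a) $var(t_0)\subseteq var(s_0)\cup\{t_1,\dots,t_h\}$;
- (b) $s_i\in var(s_0)\cup\{t_1,\dots,t_{i-1}\}$ for $1\le i\le h$;
- (c) $t_i\in var(t_0)\cup\{s_{i+1},\dots,s_h\}$ for $1\le i\le h$.

A clause with $h=0$ is a *fact*. A variable of a clause is *local* if it does not occur in the head. We write $E_k^m$ for the set of programs with at most $k$ clauses, each having $h\le m$.

### 2.2. Semantics and sizes

A *ground instance* of a clause replaces each variable by a string of its type. A *proof tree* in a program $\Gamma$ is a finite ordered tree of ground atoms in which each node, together with its children, forms a ground instance of a clause of $\Gamma$. Fix a start predicate $q_0$, and put

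$$\mathit{Trans}(\Gamma)=\{(u,v)\mid q_0(u,v)\text{ is the root of a proof tree in }\Gamma\},$$

$$TE_k^m=\{\mathit{Trans}(\Gamma)\mid\Gamma\in E_k^m\}.$$

This is the usual provability semantics. We call $u$ the *input* and $v$ the *output* of an atom $p(u,v)$.

The *size* of a pair $e=(u,v)$, and of an atom $p(u,v)$, is $\|e\|=\max(|u|,|v|)$. The size of a clause is $\max(|s_0|,|t_0|)$, where a variable counts as one symbol. Let $\Gamma[r]$ be the set of clauses of $\Gamma$ of size at most $r$. Two observations are immediate.

- **(O1)** A proof tree in $\Gamma$ whose atoms have size at most $r$ is a proof tree in $\Gamma[r]$, since variables stand for nonempty strings.
- **(O2)** Up to renaming variables and predicates other than $q_0$, only finitely many $\Delta\in E_k^m$ satisfy $\Delta=\Delta[r]$. They can be listed effectively from $r$.

### 2.3. Learning from positive examples

A *presentation* of a nonempty translation $L$ is an infinite sequence $e_1,e_2,\dots$ whose set of terms is $L$. We write $S_t=\{e_1,\dots,e_t\}$. A *learner* outputs a program after each initial segment $e_1,\dots,e_t$.

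A class is *learnable* if some computable learner, on every presentation of every nonempty $L$ in the class, eventually keeps outputting one fixed program for $L$. The class is *BC-learnable* (behaviourally correct) if we require only that all but finitely many outputs be programs for $L$. A learnable class is BC-learnable.

## 3. Translations and their intermediate strings

This section defines the bound on intermediate strings, and then presents the programs that will refute the unrestricted theorem.

**Definition 3.1.** Let $f:\mathbb N\to\mathbb N$ be computable. Let $T_f(\Gamma)$ be the set of pairs $e$ such that $q_0(e)$ has a proof tree in $\Gamma$ whose atoms all have size at most $f(\|e\|)$. The program $\Gamma$ is *$f$-bounded* if $T_f(\Gamma)=\mathit{Trans}(\Gamma)$.

Whether $e\in T_f(\Gamma)$ is decidable from $e$ and $\Gamma$: only finitely many ground atoms are allowed, and we apply the clauses to them until nothing new is derived. Hence, if $\Gamma$ is not $f$-bounded, a search through its proof trees eventually discovers this, by finding a pair of $\mathit{Trans}(\Gamma)$ outside $T_f(\Gamma)$.

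A program is *nonrecursive* if its predicates can be ordered so that, in each clause, the body predicates are strictly below the head predicate.

**Lemma 3.2.**

1. *A program without local variables is $f$-bounded for $f(n)=n$. So is every program in $E_k^m$ if $m\le1$ or $k\le1$.*
2. *For all $k\ge1$ and $m$, there is a computable $f$ such that every nonrecursive program in $E_k^m$ is $f$-bounded.*

**Proof.** 1. Without local variables, each argument of a child is a substring of an argument of its parent. If $m\le1$, conditions (b) and (c) exclude local variables. If $k\le1$, every proof tree has a single node, because its leaves require a fact.

2. Put $g_1(n)=n+2$ and $g_{j+1}(n)=n+2+m\,g_j^m(n)$, where $g_j^i$ is the $i$-fold iterate of $g_j$. These functions are nondecreasing and satisfy $g_j(n)\ge n$. We claim that if the root's input has length at most $n$ and every branch has at most $j$ nodes, then all atoms have size at most $g_j(n)$.

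For $j=1$ this follows from (a), since $t_0$ repeats no variable. Consider a tree whose branches have at most $j+1$ nodes. By (b) and induction on $i$, the $i$-th child of the root has input of length at most $g_j^{i-1}(n)$, and the atoms of its subtree have size at most $g_j^i(n)$. By (a), the root's output then has length at most $g_{j+1}(n)$. This proves the claim.

A nonrecursive program uses no clause twice on a branch, so $f=g_k$ works. ∎

**Example 3.3.** For $n=1,2,\dots,\infty$, let $\Gamma_n=\{A,B,C_n\}$, where

$$
\begin{aligned}
A:\quad& q_0(x^+w^+,\ x^+)\leftarrow,\\
B:\quad& q_0(x^+,\ y^+x^+)\leftarrow q_0(x^+,z^+),\ q_0(z^+,y^+),\\
C_n:\quad& q_0(v_1\cdots v_n\,x^+,\ y\,v_1\cdots v_n\,x^+)\leftarrow q_0(x^+,y)\qquad(n<\infty),\\
C_\infty:\quad& q_0(v^+x^+,\ y\,v^+x^+)\leftarrow q_0(x^+,y).
\end{aligned}
$$

No head term repeats a variable, all body terms are variables, and (a), (b), (c) hold in each clause. Thus every $\Gamma_n$ belongs to $E_3^2$. The only local variable is $z^+$. Put $L_n=\mathit{Trans}(\Gamma_n)$.

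**Lemma 3.4.** *We have $L_1\subseteq L_2\subseteq\cdots$ and $\bigcup_{n<\infty}L_n=L_\infty$, but $L_n\ne L_\infty$ for every finite $n$.*

**Proof.** Regard the primes as *letters*, so that $DS^+$ is the set of nonempty words over these letters. For a given $n$, write $u\to u'$ when $(u,u')\in L_n$.

The outputs of $B$ and $C_n$ have at least two letters, while $y$ stands for one letter. So the body of $C_n$ can be proved only by $A$, and it says that $x^+$ is the letter $y$ followed by a nonempty word. Therefore $\to$ is the least relation satisfying the following rules, for all nonempty words $u,v,w,y,z$ and all letters $\beta$:

- **(R1)** $uw\to u$.
- **(R2)** If $u\to z\to y$, then $u\to yu$.
- **(R3)** $v\beta w\to\beta v\beta w$ if $v$ has exactly $n$ letters. For $n=\infty$, any $v$ is allowed.

Clearly $L_n\subseteq L_\infty$.

*The chain and its union.* Let $n$ be finite. We claim that the conclusion of (R3) holds whenever $v$ has $i$ letters with $1\le i\le n$. We use downward induction on $i$, starting from (R3) itself at $i=n$.

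Let $i<n$, put $u=v\beta w$, and let $\alpha,\alpha'$ be the first two letters of $u$. The word $u$ has at least three letters. Three applications of (R2) give

$$
\begin{array}{lll}
u\to\alpha\alpha'\to\alpha, &\text{hence}& u\to\alpha u;\\
u\to\alpha u\to\beta\alpha u, &\text{hence}& u\to\beta\alpha uu;\\
u\to\beta\alpha uu\to\beta, &\text{hence}& u\to\beta u.
\end{array}
$$

Here each arrow to a proper prefix is (R1), and $\alpha u\to\beta\alpha u$ is the induction hypothesis for $\alpha v$. This proves the claim.

The claim gives $L_n\subseteq L_{n+1}$. Each pair of $L_\infty$ is derived from finitely many instances of (R3), so the claim also puts it in $L_n$ for all large $n$.

*No finite stage is the union.* Fix a finite $n$ and distinct letters $\alpha,\gamma$. Call a word *good* if $\gamma$ occurs in none of its first $n+1$ positions. Prefixes and products of good words are good.

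By induction on derivations in $\Gamma_n$, if $u$ is good and $u\to u'$, then $u'$ is good. For (R1) the output is a prefix. For (R2), $z$ is good, hence so are $y$ and $yu$. For (R3), the copied letter is in position $n+1$ of a good word, so it is not $\gamma$.

Now $u=\alpha^{n+1}\gamma\alpha$ is good and $\gamma u$ is not. Thus $(u,\gamma u)\notin L_n$, whereas $(u,\gamma u)\in L_\infty$ by (R3). ∎

## 4. Learnability from positive examples

This section proves the corrected theorem first, and then determines how far the original statement can hold. Fix $k$, $m$ and a computable $f$.

**Lemma 4.1.** *Every set $L$ of pairs has a finite subset $D$ such that, for all $\Gamma\in E_k^m$,*

$$D\subseteq T_f(\Gamma)\quad\text{implies}\quad L\subseteq T_f(\Gamma).$$

**Proof.** Put $r_0=0$, and do the following for $i=0,\dots,k$. By (O2), the programs $\Delta\in E_k^m$ with $\Delta=\Delta[r_i]$ give finitely many sets $T_f(\Delta)$. For each such set that does not include $L$, choose a pair of $L$ outside it. Let $D_i$ be the set of chosen pairs, and take $r_{i+1}\ge r_i$ with $r_{i+1}\ge f(\|e\|)$ for all $e\in D_i$. Finally, put $D=D_0\cup\dots\cup D_k$.

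Suppose $D\subseteq T_f(\Gamma)$. As $\Gamma$ has at most $k$ clauses, one of the $k+1$ inclusions

$$\Gamma[r_0]\subseteq\Gamma[r_1]\subseteq\dots\subseteq\Gamma[r_{k+1}]$$

is an equality, say $\Gamma[r_i]=\Gamma[r_{i+1}]$. By (O1),

$$D_i\subseteq T_f(\Gamma[r_{i+1}])=T_f(\Gamma[r_i]).$$

By the choice of $D_i$, this forces $L\subseteq T_f(\Gamma[r_i])\subseteq T_f(\Gamma)$. ∎

**Theorem 4.2.** *The class $\{\mathit{Trans}(\Gamma)\mid\Gamma\in E_k^m\text{ is }f\text{-bounded}\}$ is learnable from positive examples.*

**Proof.** Enumerate $E_k^m$ effectively as $\Delta_1,\Delta_2,\dots$. At time $t$, call $\Delta_j$ a *candidate* if $j\le t$, $S_t\subseteq T_f(\Delta_j)$, and $t$ steps of search have not shown that $\Delta_j$ fails to be $f$-bounded. The learner outputs the first candidate for which $T_f(\Delta_j)$ has the fewest pairs of size at most $t$. If there is no candidate, it outputs the empty program.

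Let $L$ be the target, and let $\Delta_h$ be the first $f$-bounded program for $L$. For large $t$, the program $\Delta_h$ is a candidate and $S_t$ includes the set $D$ of Lemma 4.1. Every candidate then satisfies $T_f(\Delta_j)\supseteq L$, so $\Delta_h$ attains the minimum count.

Each $\Delta_j$ with $j<h$ fails to be $f$-bounded, or has $T_f(\Delta_j)\not\supseteq L$, or has $T_f(\Delta_j)\supsetneq L$. In the first two cases it is not a candidate for large $t$. In the third, its count exceeds that of $\Delta_h$ for large $t$. Hence the learner converges to $\Delta_h$. ∎

Lemma 3.2 now gives the following.

**Corollary 4.3.** *The class $TE_k^m$ is learnable if $m\le1$ or $k\le1$. For all $k$ and $m$, so are its subclass defined by programs without local variables and its subclass defined by nonrecursive programs.*

A bound on the number of symbols in a clause makes the class finite, and the standard argument for finite classes applies.

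**Proposition 4.4.** *For all $k$ and $l$, the class of translations defined by programs with at most $k$ clauses, each of at most $l$ symbols, is learnable.*

**Proof.** By (O2), the class consists of finitely many distinct translations $K_1,\dots,K_N$. Let $W$ be a finite set that meets every nonempty difference $K_i\setminus K_j$. The sets $K_i\cap W$ are distinct, so a finite table can assign to each of them a program for $K_i$. The learner has $W$ and this table built in. It looks up $S_t\cap W$, and outputs the empty program if there is no entry. On a presentation of $K_i$, the set $S_t\cap W$ is eventually $K_i\cap W$. ∎

With two clauses, the examples bound the program even without a bound on intermediate strings. The second half of the next proof is a standard device for learning with a bound on program size; see Jain & Sharma (1993).

**Proposition 4.5.** *For every $m$, the class $TE_2^m$ is BC-learnable.*

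**Proof.** Let $e_1,e_2,\dots$ present $L=\mathit{Trans}(\Gamma)$, where $\Gamma\in E_2^m$.

Suppose that some $e\in L$ has a proof tree with more than one node. The root uses a clause of size at most $\|e\|$ that is not a fact. By (b), inputs do not get longer along the leftmost branch. By (a), the fact used at the leftmost leaf therefore has size at most $\|e\|+2$. These are the two clauses of $\Gamma$, so $\Gamma=\Gamma[\|e\|+2]$.

At time $t$, the learner marks $e_1$. For each fact $F$ of size at most $\|e_1\|$, up to renaming, it also marks the first of $e_1,\dots,e_t$ outside $\mathit{Trans}(\{F\})$, if there is one. Let $r_t$ be two more than the largest size of a marked example. The marks stabilize, so $r_t$ is eventually a constant $r$.

We claim that $\mathit{Trans}(\Gamma[r])=L$. If an eventually marked example has a proof tree with more than one node, this was shown above. Otherwise $e_1$ comes from a fact $F\in\Gamma$ of size at most $\|e_1\|$. Either $F$ alone defines $L$, or the example marked for $F$ comes from a second fact of $\Gamma$, which has size at most $r$. This proves the claim.

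Let $P_t(\Delta)$ be the finite computable set of pairs $e$ such that $q_0(e)$ has a proof tree in $\Delta$ with all atoms of size at most $t$. The *score* of $\Delta$ is the largest $s\le t$ such that $P_t(\Delta)$ and $S_t$ contain the same pairs of size at most $s$. The learner outputs the first program of highest score in the list given by (O2) for $r_t$.

The score tends to infinity if $\mathit{Trans}(\Delta)=L$, and stays bounded otherwise. The list is eventually fixed and contains a program for $L$. Hence all but finitely many outputs are correct. ∎

For all other values of the parameters, the original statement fails. The proof applies the classical argument of Gold (1967) to Example 3.3.

**Theorem 4.6.** *If $k\ge3$ and $m\ge2$, then $TE_k^m$ is not BC-learnable, and hence not learnable, even if noncomputable learners are allowed.*

**Proof.** The class contains $L_1,L_2,\dots$ and $L_\infty$. Suppose that a learner is eventually always correct on every presentation of every $L_n$ with $n$ finite. List $L_\infty$ as $d_1,d_2,\dots$, and build a sequence in stages.

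At stage $j$, append $d_j$. By Lemma 3.4, all pairs written so far lie in some $L_n$ with $n$ finite. Continue with a presentation of $L_n$ until the learner outputs a program for $L_n$, and then end the stage. This must happen, since continuing forever would present $L_n$.

The resulting sequence presents $L_\infty$. Since $L_n\ne L_\infty$, the learner is wrong at the end of every stage. ∎

Combining Corollary 4.3, Proposition 4.5 and Theorem 4.6, we obtain the exact range.

**Corollary 4.7.** *The class $TE_k^m$ is BC-learnable if and only if $m\le1$ or $k\le2$.*

**Remark 4.8.** A program is *reduced* with respect to a sample if it derives the sample and no proper subset of it does. The proof of Theorem 7.2 in Sugimoto (2009) asserts that the head terms of a reduced program are bounded by the lengths of the pairs in the sample. This is the step that fails.

Take distinct primes $\alpha,\gamma$ and the pair $e=(\alpha\gamma\alpha,\ \gamma\alpha\gamma\alpha)$. For every finite $n\ge2$, the proof of Lemma 3.4 gives $e\in L_n$, and each clause of $\Gamma_n$ is needed:

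- Without $A$, there is no fact.
- Without $B$, the root would use $A$, which shortens its input, or $C_n$, which needs an input of at least $n+2$ primes.
- Without $C_n$, every output begins with the first prime of its input.

Thus all these $\Gamma_n$ are reduced with respect to $\{e\}$, although their heads are arbitrarily long. By Lemma 3.4 they define infinitely many translations, so bounded finite thickness fails as well.

## 5. Conclusion

Bounds on the numbers of clauses and body atoms do not make DS-RTEFSs learnable from positive examples. Three clauses with at most two body atoms each already define an infinite ascending chain together with its union. A computable bound on intermediate strings restores learnability for all $k$ and $m$, by a pigeonhole argument on the sizes of clauses.

We have not decided whether $TE_2^m$ is learnable in Gold's sense for $m\ge2$. It would suffice to decide membership in $\mathit{Trans}(\Delta)$ uniformly for two-clause programs $\Delta$. One could then replace $P_t(\Delta)$ by $\mathit{Trans}(\Delta)$ in Proposition 4.5, so that all correct programs have the same score and the learner converges. Theorem 6.7 of Sugimoto (2009) asserts decidability for all DS-RTEFSs. However, the argument given there shows only that each derivation step has finitely many outcomes, and the clause $B$ already admits infinite derivations. We have therefore not relied on it.
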